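\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\mcZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\pref}{p_{\mathrm{ref}}}

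\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Feedback-Based Demand Response With Linear Mean Price Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence and tracking bounds of Cavraro, Bernstein, and Dall'Anese for feedback-based demand response. The hypotheses are theirs: the mean response is linear in the price, the measured power has bounded mean absolute deviation, prices and multiplier lie in bounded intervals, and the step size is small enough. A comparison of signs in each coordinate replaces the fixed-point and projection theory of the earlier proof, and one argument covers constant and time-varying loads. The result is stated after correcting two misprints in the updates and, for general network coefficients, one constant; examples show that each correction is necessary. For constant loads, positive sensitivity estimates, bounded variance, and small steps, the same comparison also gives a bound, with no additive mismatch term, on the distance to an equilibrium of the mean updates.
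\end{abstract}

\section{Introduction}

In price-based demand response (DR), a system operator adjusts electricity prices to keep the power drawn by a feeder below a limit. Customers react at random, and the law of their reaction changes with the price. Choosing prices is therefore an optimization problem with a decision-dependent distribution~\cite{perdomo}, and the operator knows that distribution only roughly.

Cavraro, Bernstein, and Dall'Anese~\cite{source} proposed a primal-dual pricing algorithm that combines estimated price sensitivities with measurements of the feeder power. Their main result says that, under a linear model for the mean response and for small steps, the expected distance to a regularized optimum decays geometrically to an error floor. It comes in two versions, for constant and for time-varying loads~\cite[Props.~1 and~2]{source}.

Their proof follows the usual route in feedback optimization~\cite{pursuit,bds}. The optimum is written as a fixed point of a projected gradient map, nonexpansiveness of projections is invoked, and a contraction estimate is imported from~\cite{koshal}. The shortest arguments of this kind that we know are~\cite[Thm.~1]{fixedpoints}, which takes the contraction property as a hypothesis, and~\cite[Thm.~3.3]{wood}, which rests on a monotonicity lemma, a fixed-point characterization, and a deterministic tracking theorem. The later analysis in~\cite{lauand} treats more general convex problems, but its target is a performatively stable point rather than the optimum.

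This paper takes a more direct route. The feasible set in~\cite{source} is a box. If a coordinate of the new iterate lies above its optimal value, then the optimal value is not at the top of its interval and the iterate is not at the bottom. The first fact gives the sign of the gradient at the optimum, and the second gives the sign of the clipping. These two signs bound the new error, entry by entry, by an affine function of the old one. Expanding one square and taking expectations completes the proof. It needs no lemma, no fixed-point equation, and no theorem on projections, and it keeps the rate and the whole step-size range of~\cite{source}. The printed statement has to be corrected in three places, listed in Section~\ref{sec:discussion}.

Entrywise estimates for projected iterations are classical in linear complementarity; see Ahn~\cite{ahn81,ahn83}. The expansion of the square and the final scalar recursion are also standard~\cite{koshal,fixedpoints,wood}. Our contribution is the reduction of the result of~\cite{source} to these elementary steps.

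The paper is organized as follows. Sections~\ref{sec:model} and~\ref{sec:problem} recall the model and the pricing problem. Section~\ref{sec:alg} states the algorithm and the results. Section~\ref{sec:examples} shows that the corrections are needed, and Section~\ref{sec:conc} concludes. The proofs are in the appendix.

\emph{Notation:} Vectors and matrices are in boldface. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and the maximum norm $\|\cdot\|_\infty$. Absolute values of vectors and inequalities between vectors are entrywise. For a box $\mcZ$, the projection $[\bv]_\mcZ$ clips each entry of $\bv$ to its interval. The all-ones vector is $\one$ and the identity matrix is $\bI$.

\section{Feeder and Customer Model}\label{sec:model}

We use the model of~\cite{source}. A feeder has $N$ load nodes. During a DR event, the retail price $\pi$ at node $n$ is changed by $x_n$, where $\bx\in\mcX:=[x_{\min},x_{\max}]^N$ and $x_{\min}<x_{\max}$. The net demand at time $t$ is $\hat\bd(t)+\bw(t)-\br$. The inflexible demand $\hat\bd(t)$ and the generation $\br$ are deterministic. Given the past and the current price $\bx(t)$, the flexible demand $\bw(t)$ has law $\mcD(\bx(t))$.

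\begin{assumption}\label{as:mean}
There are $\bdelta\in\mathbb R^N$ and $\bB=\mathrm{diag}(\bbeta)$, with all $\beta_n>0$, such that $\E_{\bw\sim\mcD(\bx)}[\bw]=\bdelta-\bB\bx$ for $\bx\in\mcX$. \hfill$\Box$
\end{assumption}

Let $\bd^\pre(t):=\hat\bd(t)+\bdelta-\br$. The feeder power is a weighted sum of the net demands, with network coefficients $\bs\in\mathbb R^N$; the plain sum corresponds to $\bs=\one$. Its excess over the limit $\pref$, and the mean of that excess, are
\begin{align*}
\xi_t(\bw)&:=\bs^\top(\hat\bd(t)+\bw-\br)-\pref,\\
\bar\xi_t(\bx)&:=\bs^\top(\bd^\pre(t)-\bB\bx)-\pref .
\end{align*}

\begin{assumption}\label{as:noise}
For some finite $\bar e_\xi$, all $t$, and all $\bx\in\mcX$, we have $\E_{\bw\sim\mcD(\bx)}|\xi_t(\bw)-\bar\xi_t(\bx)|\le\bar e_\xi$. \hfill$\Box$
\end{assumption}

\section{Pricing Problem Formulation}\label{sec:problem}

The operator buys energy at price $\pi_0$. It minimizes its expected net cost plus a penalty $\frac\kappa2\|\bx\|^2$, with $\kappa\ge0$, subject to $\bar\xi_t(\bx)\le0$. Up to an additive constant, the Lagrangian with dual regularization $\eta>0$ is
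\begin{align*}
\hat\mcL_t(\bx,\lambda)={}&(\pi_0\bs-\pi\one-\bx)^\top(\bd^\pre(t)-\bB\bx)\\
&+\frac\kappa2\|\bx\|^2+\lambda\bar\xi_t(\bx)-\frac\eta2\lambda^2 .
\end{align*}
The multiplier $\lambda$ ranges over a compact interval $\mcY\subset[0,\infty)$ with largest element $\Lambda$. Write $\bz=(\bx,\lambda)$ and $\mcZ:=\mcX\times\mcY$. As in~\cite{source}, the \emph{optimal point} $\bz^\star(t)$ is the saddle point of this strongly convex-concave function on $\mcZ$. That is, $\bx^\star$ minimizes $\hat\mcL_t(\cdot,\lambda^\star)$ on $\mcX$, and $\lambda^\star$ minimizes $-\hat\mcL_t(\bx^\star,\cdot)$ on $\mcY$.

Set $\bh(\bz):=2\bx+\pi\one-(\pi_0+\lambda)\bs$. Differentiation gives
\begin{equation}\label{eq:G}
G_t(\bz):=\begin{bmatrix}\nabla_\bx\hat\mcL_t\\-\nabla_\lambda\hat\mcL_t\end{bmatrix}
=\begin{bmatrix}\kappa\bx+\bB\bh(\bz)-\bd^\pre(t)\\ \eta\lambda-\bar\xi_t(\bx)\end{bmatrix}.
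\end{equation}
This map is affine in $\bz$, with linear part
\begin{equation}\label{eq:M}
\bM=\begin{bmatrix}\kappa\bI+2\bB&-\bB\bs\\ (\bB\bs)^\top&\eta\end{bmatrix}.
\end{equation}

\section{Feedback Pricing Algorithm}\label{sec:alg}

\subsection{The stochastic iteration}

The Stochastic Inexact Performative Optimum algorithm of~\cite{source} takes projected steps along $-G_t$ with two substitutions. The price update uses a fixed estimate $\hat\bB=\mathrm{diag}(\hat\bbeta)$, and the multiplier update uses the measured excess. With step size $\epsilon>0$,
\begin{subequations}\label{eq:alg}
\begin{align}
\bx(t+1)&=\big[(1-\epsilon\kappa)\bx(t)-\epsilon\hat\bB\bh(\bz(t))\notag\\
&\qquad\qquad+\epsilon\,\bd^\pre(t)\big]_\mcX,\label{eq:algx}\\
\lambda(t+1)&=\big[(1-\epsilon\eta)\lambda(t)+\epsilon\,\xi_t(\bw(t))\big]_\mcY.\label{eq:algl}
\end{align}
\end{subequations}

\subsection{Discussion}\label{sec:discussion}

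We depart from the printed text of~\cite{source} in three places.
\begin{enumerate}
\item The multiplier update~\cite[(13b)]{source} has the factor $1+\epsilon\eta$. The Lagrangian gives $1-\epsilon\eta$, which is also the factor in~\cite[(15b)]{source}.
\item The price gradient~\cite[(14)]{source} has the term $-\lambda\hat\bbeta$, where~\eqref{eq:G} leads to $-\lambda\hat\bB\bs$.
\item The error floor in~\cite{source} uses the constant
\[
B:=2X+|\pi-\pi_0|+\Lambda,\qquad X:=\max_{\bx\in\mcX}\|\bx\|,
\]
which omits $\bs$. We use $H:=\max_{\bz\in\mcZ}\|\bh(\bz)\|_\infty$.
\end{enumerate}
For $\bs=\one$, the second change has no effect. The third then only improves the bound, because $|x_n|\le X/\sqrt N$ on $\mcX$ and so
\begin{equation}\label{eq:HB}
H\le 2X/\sqrt N+|\pi-\pi_0|+\Lambda\le B .
\end{equation}

\subsection{Convergence}

Let $\nu:=\min\{\kappa+2\min_n\beta_n,\eta\}$. Let $L$ be any Lipschitz constant of $G_t$ on $\mcZ$, for example $\|\bM\|$ or the constant used in~\cite{source}. Define
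\begin{align*}
c&:=(1-2\epsilon\nu+\epsilon^2L^2)^{1/2},\\
\Delta&:=\sup_{t\ge0}\|\bz^\star(t+1)-\bz^\star(t)\| .
\end{align*}

\begin{proposition}[Constant or time-varying loads]\label{prop:main}
Let Assumptions~\ref{as:mean} and~\ref{as:noise} hold, and let $0<\epsilon<2\nu/L^2$, so that $c<1$. Run~\eqref{eq:alg} with any $\hat\bbeta\in\mathbb R^N$ from a possibly random $\bz(0)\in\mcZ$. Then, for every $t\ge0$, the error $e(t):=\|\bz(t)-\bz^\star(t)\|$ satisfies
\begin{equation}\label{eq:main}
\E[e(t)]\le c^t\,\E[e(0)]+\frac{\Delta+\epsilon(\|\hat\bbeta-\bbeta\|H+\bar e_\xi)}{1-c}.
\end{equation}
\hfill$\Box$
\end{proposition}

With the corrections above, this is~\cite[Prop.~2]{source}. Constant loads give $\Delta=0$, which is~\cite[Prop.~1]{source}. For $\bs=\one$, both bounds follow with their printed constants by~\eqref{eq:HB}.

\begin{remark}
The floor in~\cite{source} is informative only for accurate estimates. Indeed, $L\ge\nu$ gives $1-c\le\epsilon\nu$, so that floor is at least $\|\hat\bbeta-\bbeta\|B/\nu$. This is at least the diameter of $\mcZ$ as soon as $\|\hat\bbeta-\bbeta\|\ge\nu$. \hfill$\Box$
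\end{remark}

The key inequality in our proof is entrywise, so it survives a rescaling of the coordinates. This yields the following complement for coarse estimates, which plays no role in the proof of Proposition~\ref{prop:main}. For positive $\hat\bbeta$, let $a_n:=s_n(\beta_n\hat\beta_n)^{1/2}$ and
\[
\bS:=\begin{bmatrix}(\bB\hat\bB^{-1})^{1/2}&\mathbf 0\\ \mathbf 0&1\end{bmatrix},\quad
\bA:=\begin{bmatrix}\kappa\bI+2\hat\bB&-\ba\\ \ba^\top&\eta\end{bmatrix}.
\]
Let $\hat\nu:=\min\{\kappa+2\min_n\hat\beta_n,\eta\}$ and $\rho:=1-2\epsilon\hat\nu+\epsilon^2\|\bA\|^2$.

\begin{proposition}[Arbitrary positive estimates]\label{prop:coarse}
Let Assumption~\ref{as:mean} hold, let the loads be constant, and let $\xi(\bw)$ have variance at most $\sigma^2$ under $\mcD(\bx)$ for all $\bx\in\mcX$. Suppose that all $\hat\beta_n>0$. Then there is a point $\hat\bz=(\hat\bx,\hat\lambda)\in\mcZ$ such that, for $0<\epsilon<2\hat\nu/\|\bA\|^2$ and $\bz(0)\in\mcZ$, the error $\hat e(t):=\|\bS(\bz(t)-\hat\bz)\|$ of~\eqref{eq:alg} satisfies
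\[
\E[\hat e(t)^2]\le\rho^t\,\E[\hat e(0)^2]+\frac{\epsilon^2\sigma^2}{1-\rho},\qquad t\ge0 .
\]
If $\hat\lambda<\Lambda$, then also $\bar\xi(\hat\bx)\le\eta\hat\lambda$. \hfill$\Box$
\end{proposition}

The floor here is $O(\epsilon)$. The point $\hat\bz$ need not be optimal, but unless its multiplier saturates, it meets the power limit in the mean up to $\eta\Lambda$. This agrees with the simulations in~\cite[Sec.~V-A]{source}. Equilibria of feedback iterations with an inexact model were studied in~\cite{colombino} as online approximate solutions, and diagonally scaled primal-dual steps appear in~\cite{comden}.

\section{Single-Node Examples}\label{sec:examples}

We show that each correction in Section~\ref{sec:discussion} is needed. Take $N=1$, $\beta=\kappa=\eta=1$, $\pi_0=\pi\ge1$, $\mcX=[0,2]$, and $\mcY=[\frac12,2]$. Let $w=2-x$ with no noise, so that $\bar e_\xi=0$. Choose constant loads with
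\[
d^\pre=3+\pi-(\pi+1)s,\qquad \pref=s\,d^\pre-s-1 .
\]
Then $G(1,1)=\mathbf 0$, so $\bz^\star=(1,1)$. Start at $\bz(0)=\bz^\star$ and take $L=\|\bM\|\ge3$. Every admissible step size is below $2/9$, and none of the following steps is clipped.

\emph{1) The sign.} Let $s=\hat\beta=1$. The printed bound asserts $e(1)=0$, but the factor $1+\epsilon\eta$ gives $\lambda(1)=1+2\epsilon$.

\emph{2) The price gradient.} Let $s=\frac12$ and $\hat\beta=1$. The printed bound again asserts $e(1)=0$, but the term $-\lambda\hat\beta$ gives $x(1)=1+\epsilon/2$.

\emph{3) The constant.} Let $s=\frac12$ and $\hat\beta=1+1/\pi$, and run the corrected iteration~\eqref{eq:alg}. Then $e(1)=\epsilon(\pi+3)/(2\pi)>\epsilon/2$. Since $B=6$, the printed bound is $6\epsilon/(\pi(1-c))$. The number $c$ does not depend on $\pi$, so that bound fails for $\pi>12/(1-c)$.

\section{Conclusion}\label{sec:conc}

This paper derived the corrected convergence and tracking bounds of~\cite{source} from one entrywise inequality, obtained by comparing signs. The argument uses the box constraints and the linear mean response of that model. For general convex feasible sets, the projection-based proofs remain the appropriate tool.

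\appendix

\begin{IEEEproof}[Proof of Prop.~\ref{prop:main}]
Fix $t$, omit it from the notation, and write $\bz^+:=\bz(t+1)$ and $\by:=\bz-\bz^\star$. By~\eqref{eq:G} and~\eqref{eq:alg}, $\bz^+=[\bv]_\mcZ$, where
\[
\bv:=\bz-\epsilon G(\bz)-\epsilon\bu,\qquad
\bu:=\begin{bmatrix}(\hat\bB-\bB)\bh(\bz)\\ \bar\xi(\bx)-\xi(\bw)\end{bmatrix}.
\]

\emph{Step 1: compare signs.} Suppose that $z_i^+>z_i^\star$. Then $z_i^+$ is not at the bottom of its interval, so clipping did not raise it: $z_i^+\le v_i$. Also $z_i^\star$ is not at the top, so $G_i(\bz^\star)\ge0$, this being the derivative at a minimizer that is free to move right. Hence
\[
0<z_i^+-z_i^\star\le v_i-z_i^\star+\epsilon G_i(\bz^\star)=(\by-\epsilon\bM\by-\epsilon\bu)_i .
\]
If $z_i^+<z_i^\star$, all these inequalities reverse. In every case,
\begin{equation}\label{eq:key}
|\bz^+-\bz^\star|\le|\by-\epsilon\bM\by-\epsilon\bu| .
\end{equation}

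\emph{Step 2: expand the square.} The off-diagonal blocks of~\eqref{eq:M} cancel in $\by^\top\bM\by$, so $\by^\top\bM\by\ge\nu\|\by\|^2$. Since $\|\bM\by\|=\|G(\bz)-G(\bz^\star)\|\le L\|\by\|$,
\begin{align*}
\|\by-\epsilon\bM\by\|^2&=\|\by\|^2-2\epsilon\,\by^\top\bM\by+\epsilon^2\|\bM\by\|^2\\
&\le c^2\|\by\|^2 .
\end{align*}
Thus~\eqref{eq:key} and the triangle inequality give
\[
e(t+1)\le\|\bz^+-\bz^\star\|+\Delta\le c\,e(t)+\epsilon\|\bu\|+\Delta .
\]

\emph{Step 3: take expectations.} For $n\le N$ we have $|u_n|\le|\hat\beta_n-\beta_n|H$. Conditioning on $\bx(t)$, Assumption~\ref{as:noise} gives $\E|u_{N+1}|\le\bar e_\xi$. So $\E\|\bu\|\le\|\hat\bbeta-\bbeta\|H+\bar e_\xi$. With $R\ge0$ denoting the fraction in~\eqref{eq:main}, we obtain
\[
\E[e(t+1)]-R\le c\,(\E[e(t)]-R).
\]
Therefore $\E[e(t)]-R\le c^t(\E[e(0)]-R)\le c^t\,\E[e(0)]$.
\end{IEEEproof}

\medskip

\begin{IEEEproof}[Proof of Prop.~\ref{prop:coarse}]
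Let $\hat G$ be the map~\eqref{eq:G} with $\hat\bB$ in place of $\bB$ in the first block only, and let $\hat\bM$ be its linear part. Direct multiplication gives $\bS\hat\bM=\bA\bS$.

By Brouwer's theorem, the continuous self-map $\bz\mapsto[\bz-\hat G(\bz)]_\mcZ$ of the box $\mcZ$ has a fixed point $\hat\bz$. Since no coordinate moves, $\hat G_i(\hat\bz)\ge0$ unless $\hat z_i$ is at the top of its interval, and $\hat G_i(\hat\bz)\le0$ unless it is at the bottom. For $i=N+1$, the first statement is the claim about $\bar\xi(\hat\bx)$.

The iteration reads $\bz^+=[\bz-\epsilon\hat G(\bz)-\epsilon\hat\bu]_\mcZ$, with $\hat\bu:=(\mathbf 0,\bar\xi(\bx)-\xi(\bw))$. Step~1 used only these sign conditions and the fact that the map is affine. With $\by:=\bz-\hat\bz$, it therefore gives $|\bz^+-\hat\bz|\le|\by-\epsilon\hat\bM\by-\epsilon\hat\bu|$. Multiplying by the positive diagonal matrix $\bS$, which fixes $\hat\bu$, yields
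\[
|\bS(\bz^+-\hat\bz)|\le|(\bI-\epsilon\bA)\bS\by-\epsilon\hat\bu| .
\]
Step~2, applied to $\bA$, gives $\|(\bI-\epsilon\bA)\bS\by\|^2\le\rho\|\bS\by\|^2$, where $0\le\rho<1$. Given $\bz(t)$, the vector $\hat\bu$ has mean zero, so the cross term vanishes in expectation and
\[
\E[\hat e(t+1)^2]\le\rho\,\E[\hat e(t)^2]+\epsilon^2\sigma^2 .
\]
Subtract $\epsilon^2\sigma^2/(1-\rho)$ from both sides and iterate as in Step~3.
\end{IEEEproof}

\end{document}
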